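\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ts}{\mathsf{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\Mt}{\widetilde{M}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Fisher Discriminant Analysis with Rare Features\\ and Graph Penalties in Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
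\maketitle

\begin{abstract}
Chowdhury, Yang and Drineas solve regularized Fisher discriminant analysis (RFDA) by a geometrically convergent iteration whose sketch size is governed by the effective degrees of freedom $d_\lambda$. We strengthen their theorem in two ways. First, the same error bound holds with $d_\lambda$ replaced by the total ridge leverage of the features that are nonzero in at least three data points. Second, the ridge can be replaced by any pairwise penalty, such as a ridge plus the Laplacian of an arbitrary weighted graph, and the sketch size is then governed by the degrees of freedom under that penalty. If $r$ denotes the relevant quantity, then up to polylogarithmic factors the setup takes time linear in the input size plus $r^\omega$, and an iteration takes time linear in the input size plus $r^2$ per class. Both results follow from a structural theorem. The inverse of any pairwise penalty is approximated, within a polylogarithmic spectral factor, by $WW^\ts$ for an explicit matrix $W$ with polylogarithmically many nonzeros in every row, and $W$ can be found in nearly linear time.
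\end{abstract}

\section{Introduction}\label{sec:intro}

Fisher discriminant analysis classifies a point after mapping it to a low-dimensional space in which the classes are well separated. For high-dimensional data the map has to be regularized, and computing it amounts to solving a large linear system.

Let the rows of $\Ah\in\R^{n\times d}$ be the raw data points, let $\mb\in\R^d$ be their mean, and let $A=\Ah-\one\mb^\ts$ be the centered matrix. The points fall into $c$ classes of sizes $n_1,\dots,n_c$. Put $\Omega_{ij}=1/\sqrt{n_j}$ if point $i$ lies in class $j$ and $\Omega_{ij}=0$ otherwise, so that $\Omega^\ts\Omega=I_c$. For a positive definite penalty $P\in\R^{d\times d}$, define
\begin{equation}\label{eq:G}
G=(A^\ts A+P)^{-1}A^\ts\Omega .
\end{equation}
The choice $P=\lambda I_d$ is ordinary RFDA, for which $G=A^\ts(AA^\ts+\lambda I_n)^{-1}\Omega$. A general $P$ gives penalized discriminant analysis~\cite{HBT}. Projection by $G$ produces the same distances as projection on suitably normalized discriminant directions. This is shown in~\cite{ZDXJ} for the ridge, and follows for general $P$ on substituting $AP^{-1/2}$ for $A$. The task is therefore to approximate $(\wb-\mb)^\ts G$ for test points $\wb\in\R^d$.

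Let $A=U\Sigma V^\ts$ be the thin SVD, let $\Sigma_\lambda=\Sigma(\Sigma^2+\lambda I)^{-1/2}$, and let $d_\lambda=\|\Sigma_\lambda\|_F^2$. The main theorem of Chowdhury, Yang and Drineas~\cite[Theorem~1]{CYD} concerns ordinary RFDA. If a sketching matrix $S$ satisfies $\|\Sigma_\lambda V^\ts(SS^\ts-I)V\Sigma_\lambda\|_2\le\ve/2$, then $t$ iterations of their algorithm return $\Gh$ with
\begin{equation}\label{eq:cyd}
\|(\wb-\mb)^\ts(\Gh-G)\|_2\le\frac{\ve^t}{\sqrt\lambda}\,\|VV^\ts(\wb-\mb)\|_2\qquad\text{for all }\wb .
\end{equation}
For constant $\ve$, a sketch with $\Ot(d_\lambda)$ columns is enough.

\subsection{Our Contributions}\label{sec:contrib}

Call $P\in\R^{q\times q}$ \emph{pairwise} if it is given as
\begin{equation}\label{eq:pairwise}
P=\lambda I_q+B^\ts B,\qquad \lambda>0,\quad\text{with at most two nonzeros in each row of }B.
\end{equation}
The term $B^\ts B$ may be the ordinary, normalized or signed Laplacian of any weighted graph, or any symmetric diagonally dominant matrix. We show that the pairwise part of an RFDA system can be left out of the sketch and handled in nearly linear time. This has two consequences.

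\paragraph{Ordinary RFDA.} A feature is \emph{rare} if its column in $\Ah$ has at most two nonzeros. Words that occur in only one or two documents are an example. Let $\cR$ be any set of rare features, let $\cF$ be its complement, and let $V_\cF$ consist of the rows of $V$ indexed by $\cF$. We sketch only the features in $\cF$, with a matrix $S\in\R^{|\cF|\times s}$ such that
\begin{equation}\label{eq:cond1}
\|\Sigma_\lambda V_\cF^\ts(SS^\ts-I)V_\cF\Sigma_\lambda\|_2\le\ve/2 .
\end{equation}
The sketch size is now governed by
\[
r_\lambda=\|V_\cF\Sigma_\lambda\|_F^2\le\min\{d_\lambda,|\cF|\},
\]
the sum of the ridge leverage scores over $\cF$. Theorem~\ref{thm:ridge} attains~\eqref{eq:cyd} with a sketch size and a running time in which $r_\lambda$ replaces $d_\lambda$. Taking $\cR=\emptyset$ gives back the hypothesis and the conclusion of~\cite{CYD}.

\paragraph{Pairwise penalties.} The second open problem of~\cite{CYD} asks for similar methods for other regularized versions of FDA. Theorem~\ref{thm:pen} provides one for every pairwise $P$ in~\eqref{eq:G}. Here $S\in\R^{n\times s}$ must satisfy
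\begin{equation}\label{eq:cond2}
\|(A^\ts A+P)^{-1/2}A^\ts(SS^\ts-I)A(A^\ts A+P)^{-1/2}\|_2\le\ve/2,
\end{equation}
and the sketch size is governed by $d_P=\tr\big(A(A^\ts A+P)^{-1}A^\ts\big)\le d_\lambda$.

\paragraph{The main tool.} In both cases the convergence analysis follows~\cite{CYD}. The difficulty lies in the sketched system, which is a pairwise matrix plus a matrix of rank $s$. The usual way to solve it calls a Laplacian solver on $s$ vectors, and each call returns a dense vector. We avoid this by constructing a matrix $W$ with polylogarithmically many nonzeros in each row such that
\[
\alpha^{-1}P^{-1}\preceq WW^\ts\preceq P^{-1}
\]
for a polylogarithmic $\alpha$ (Theorem~\ref{thm:factor}). Multiplying the data by $W$ preserves their sparsity and turns the penalty into a ridge.

\subsection{Prior Work}

The iteration of~\cite{CYD} and its ridge regression counterpart have been refined through adaptive sketch sizes~\cite{LP} and through fresh sketches in each step~\cite{KW,MLD}. The sketch sizes in these works still scale with $d_\lambda$ or with the rank. The fastest general solvers we know of are those of Derezi\'nski, Musco and Yang~\cite{DMY}, who sketch from both sides, and of Derezi\'nski and Sidford~\cite{DS}, who precondition recursively. Table~\ref{tab} lists the resulting bounds.

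\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Ordinary RFDA & Pairwise penalty\\
\midrule
Chowdhury, Yang, Drineas~\cite{CYD} & $\nnz(A)+nd_\lambda^2$ & \\
Derezi\'nski, Musco, Yang~\cite[Theorem 3.1]{DMY} & $\nu+d_\lambda^\omega$ & \\
Derezi\'nski, Sidford~\cite{DS} & $\nu+n^2+k^\omega$ & \\
Laplacian solver combined with \cite{DMY} & $\nu+nr_\lambda+r_\lambda^\omega$ & $\nu+d\cdot d_P+d_P^\omega$\\
This paper & $\nu+r_\lambda^\omega$ & $\nu+d_P^\omega$\\
\bottomrule
\end{tabular}
\caption{Running times for constant $\ve$, $t$ and $c$, without logarithmic factors. Here $\nu$ is the input size and $k$ is the number of singular values of $A$ above $\sqrt\lambda$.}\label{tab}
\end{table}

The fourth row is the best use of pairwise structure that we can assemble from published results. One sparsifies and factors the pairwise matrix~\cite{ST,KS}, applies the inverse factor to every vector of the sketch, and solves the resulting dense ridge problem. Our results remove the middle term of that bound.

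The gain can be polynomial. Take a connected graph of bounded degree on the $n$ points, with one rare feature per edge whose two entries lie between $n^2\sqrt\lambda$ and $n^3\sqrt\lambda$. Add $\lfloor n^{1/\omega}\rfloor$ arbitrary features with $O(n)$ nonzeros in total. The graph has a matching of size $\Omega(n)$, whose features are orthogonal, so $k$ and $d_\lambda$ are $\Omega(n)$. On this family the first three rows of Table~\ref{tab} give at least $n^\omega$, the fourth gives $n^{1+1/\omega}$ in the worst case, and ours gives $n$. There are also limits. For dense data we match the fourth row, and for a plain ridge without rare features we match the second. The bound of~\cite{DS} is incomparable with ours in general.

Sparse factors of an approximate inverse have long been used as preconditioners~\cite{KY}. Guarantees are known for discretized elliptic operators, where the constructions rely on the geometry of the domain~\cite{BPX,SSO}. For general graphs, the solvers of~\cite{ST,PS,KS} represent the inverse implicitly, by a recursion, a product of sparse matrices, or triangular solves. We are not aware of an earlier explicit row-sparse factor for arbitrary graphs.

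Several ingredients of our construction are borrowed. Splitting an inverse into dyadic scales is the principle behind~\cite{BPX,PS}. The case $\eta=0$ of Lemma~\ref{lem:trunc} is the classical energy bound for a truncated Green's function; see~\cite{LSW}. We use the Count-Min estimator~\cite{CM}, tie sampling rates to thresholds in the spirit of~\cite{IW}, and telescope across accuracies as in multilevel Monte Carlo~\cite{Giles}. What connects them here is that the Count-Min error is superharmonic, and superharmonic errors do not affect the energy bound.

\subsection{Notations}

We write $\preceq$ for the semidefinite order and $\|x\|_M=(x^\ts Mx)^{1/2}$. Inequalities, minima and positive parts $(\cdot)_+$ of vectors are entrywise, and $f(i)$ is the $i$-th entry of $f$. The columns of $A$ indexed by $\cF$ form $A_\cF$.

We count exact arithmetic operations. The number $\omega>2$ is any exponent such that $s\times s$ matrices can be multiplied in time $O(s^\omega)$. An \emph{operator} is a symmetric matrix given by a procedure that applies it to a vector, and its \emph{cost} is the running time of that procedure. An operator $Z$ is a \emph{$\zeta$-inverse} of $M\succ0$ if
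\[
(1-\zeta)M^{-1}\preceq Z\preceq M^{-1}.
\]
For $P$ as in~\eqref{eq:pairwise}, put $|P|=q+\nnz(B)$ and $\kappa=\tr(P)/\lambda$. The input size is $\nu=\nnz(\Ah)+n+d$, to which $|P|$ is added in the penalized problem. The notation $\Ot$ hides polylogarithmic factors in the sizes of the matrices, $\kappa$, $1/\ve$ and $1/\delta$, where $\delta$ is the failure probability. In ordinary RFDA, $\kappa$ refers to the pairwise matrix $\lambda I_n+\Ah_\cR\Ah_\cR^\ts$. No other condition number enters.

\section{Iterative Approach}\label{sec:iter}

Each problem is a linear system $MX=L^{(1)}$ with a sketched counterpart $\Mt$:
\begin{align}
&\text{ordinary:} & M&=AA^\ts+\lambda I_n, & \Mt&=A_\cR A_\cR^\ts+A_\cF SS^\ts A_\cF^\ts+\lambda I_n, & L^{(1)}&=\Omega;\label{eq:sys1}\\
&\text{penalized:} & M&=A^\ts A+P, & \Mt&=A^\ts SS^\ts A+P, & L^{(1)}&=A^\ts\Omega.\label{eq:sys2}
\end{align}
Algorithm~\ref{alg} is the residual correction scheme of~\cite{CYD} with an approximate solver for $\Mt$. Each iteration multiplies once by $A$ and once by $A^\ts$. The solver uses only the sketch and the pairwise part.

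\begin{algorithm}[H]
\caption{Iterative RFDA with a pairwise part}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} system \eqref{eq:sys1} or \eqref{eq:sys2}; accuracy $\ve\in(0,1)$; number of iterations $t\ge1$;
\State \textbf{Initialize:} build an $(\ve/4)$-inverse $Z$ of $\Mt$ as in Section~\ref{sec:proofs};
\For{$j=1$ \textbf{to} $t$}
\State $Y^{(j)}\gets ZL^{(j)}$;\qquad $L^{(j+1)}\gets L^{(j)}-MY^{(j)}$;
\EndFor
\State $\widehat X\gets\sum_{j=1}^tY^{(j)}$;
\State \textbf{Output:} $\Gh=A^\ts\widehat X$ for \eqref{eq:sys1}, or $\Gh=\widehat X$ for \eqref{eq:sys2};
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ridge}
Consider ordinary RFDA with any set $\cR$ of rare features, and let $\ve,\delta\in(0,1)$. Suppose that $S\in\R^{|\cF|\times s}$ satisfies~\eqref{eq:cond1} and has at most $\gamma$ nonzeros per row, where $\gamma\ge1$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies, for all $\wb\in\R^d$,
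\[
\|(\wb-\mb)^\ts(\Gh-G)\|_2\le\frac{\ve^t}{\sqrt\lambda}\|\Sigma_\lambda V^\ts(\wb-\mb)\|_2\le\frac{\ve^t}{\sqrt\lambda}\|VV^\ts(\wb-\mb)\|_2 .
\]
The total running time is
\begin{equation}\label{eq:time}
\Ot\big(tc\,(\gamma\nu+s^2)+s^\omega\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:pen}
Let $G$ be given by~\eqref{eq:G} with a pairwise $P$, and let $\ve,\delta\in(0,1)$. Suppose that $S\in\R^{n\times s}$ satisfies~\eqref{eq:cond2} and has at most $\gamma$ nonzeros per row, where $\gamma\ge1$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies, for all $\wb\in\R^d$,
\[
\|(\wb-\mb)^\ts(\Gh-G)\|_2\le\ve^t\,\|(A^\ts A+P)^{-1/2}(\wb-\mb)\|_2\le\frac{\ve^t}{\sqrt\lambda}\|\wb-\mb\|_2 .
\]
The total running time is~\eqref{eq:time}.
\end{theorem}

\paragraph{Satisfying the structural conditions.}
Both conditions read $\|X^\ts(SS^\ts-I)X\|_2\le\ve/2$ for a matrix with $\|X\|_2\le1$. In~\eqref{eq:cond1} we have $X=V_\cF\Sigma_\lambda$ and $\|X\|_F^2=r_\lambda$. In~\eqref{eq:cond2} we have $X=A(A^\ts A+P)^{-1/2}$ and $\|X\|_F^2=d_P$. Given an upper bound $r\ge1$ on this quantity, an oblivious sparse embedding with $s=\Ot(r/\ve^2)$ and $\gamma=\Ot(1/\ve)$ meets the condition with probability at least $1-\delta$ (Proposition~\ref{prop:embed}). For constant $\ve$, the time~\eqref{eq:time} becomes
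\[
\Ot\big(tc\,(\nu+r^2)+r^\omega\big).
\]

\paragraph{Solving the sketched system.}
The running time rests on the next two theorems, which do not refer to discriminant analysis.

\begin{theorem}\label{thm:factor}
Let $P\in\R^{q\times q}$ be pairwise and let $\ell=\log_2(2|P|\kappa/\delta)$. A randomized algorithm running in time $|P|\,\ell^{O(1)}$ returns a matrix $W$ with $q$ rows, $O(q\ell^5)$ columns and $O(\ell^6)$ nonzeros in each row such that, with probability at least $1-\delta$,
\[
\alpha^{-1}P^{-1}\preceq WW^\ts\preceq P^{-1},\qquad\alpha=O(\ell^4).
\]
\end{theorem}

To accommodate centering, we allow a matrix $C\in\R^{s\times q}$ to be given as a sparse matrix $C_0$ plus an outer product of two vectors. We then write $|C|=\nnz(C_0)+s+q$.

\begin{theorem}\label{thm:solver}
Let $P\in\R^{q\times q}$ be pairwise, let $C\in\R^{s\times q}$ be given as above, and let $\ve\in(0,1)$. In time $\Ot(|P|+|C|+s^\omega)$ one can build an operator of cost $\Ot(|P|+|C|+s^2)$ that is an $\ve$-inverse of $P+C^\ts C$ with probability at least $1-\delta$.
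\end{theorem}

The case $q=s$, $P=\lambda I$ is an arbitrary dense $s\times s$ ridge system. The exponent in the term $s^\omega$ therefore cannot be lowered without a faster algorithm for all such systems.

\section{Proof of Theorem~\ref{thm:factor}}\label{sec:factor}

A positive definite matrix $N$ is called \emph{SDDM} if its off-diagonal entries are nonpositive and $N\one\ge0$. Known reductions, detailed in Appendix~\ref{app:reduce}, bring us to this case.

\begin{lemma}\label{lem:reduce}
In time $|P|\,\ell^{O(1)}$ one can find, with probability at least $1-\delta/4$, an SDDM matrix $N$ of order $p=2q$ and a matrix $D\in\R^{q\times p}$ with two nonzeros per row such that
\[
P^{-1}=DN^{-1}D^\ts,\qquad\nnz(N)=O(|P|),\qquad I\preceq N\preceq\Lambda I\ \text{ with }\ \Lambda=72q\kappa^3 .
\]
\end{lemma}

It is enough to find a factor $W_N$ for $N^{-1}$, since $W=DW_N$ then serves for $P^{-1}$. We regard $[p]=\{1,\dots,p\}$ as the vertex set of a graph whose edges are the off-diagonal nonzeros of $N$.

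We will approximate $N^{-1}$ by a sum of outer products of nonnegative vectors $h_v$, and cut each $h_v$ into layers of height about $2^{-k}$. A layer of height $2^{-k}$ has proportionally small energy, and a vertex lies in only $O(2^k)$ such layers. Sampling the layers at rate $2^{-k}$ then gives sparse rows.

\subsection{Scales and truncation}

Let $\mu$ range over the $J=\lceil\log_2\Lambda\rceil+1$ \emph{scales} $1,2,4,\dots,2^{J-1}$. For a scale $\mu$ and a vertex $v$, put
\[
N_\mu=N+\mu I,\qquad h_v=\mu N_\mu^{-1}e_v .
\]
We suppress the dependence of $h_v$, and of vectors derived from it, on $\mu$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Since $N_\mu\one\ge\mu\one$, it follows that
\begin{equation}\label{eq:mass}
h_v\ge0,\qquad\sum_vh_v=\mu N_\mu^{-1}\one\le\one .
\end{equation}
For each eigenvalue $x$ of $N$ some scale satisfies $x\le\mu<2x$, and then $\mu/(x+\mu)^2\ge2/(9x)$. Hence
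\begin{equation}\label{eq:scales}
\sum_\mu\frac1\mu\sum_vh_vh_v^\ts=\sum_\mu\mu N_\mu^{-2}\succeq\frac29N^{-1}.
\end{equation}

Call a vector $f$ \emph{superharmonic} at scale $\mu$ if $N_\mu f\ge0$. Such a vector is nonnegative. The vectors $h_v$ and $\one$ are superharmonic, as are nonnegative combinations of superharmonic vectors. So is the minimum of two superharmonic vectors $f$ and $g$. Indeed, if $f(i)\le g(i)$, the signs of the off-diagonal entries give $(N_\mu\min\{f,g\})(i)\ge(N_\mu f)(i)\ge0$.

\begin{lemma}\label{lem:trunc}
Let $\theta>0$, let $\eta\le\theta\one$ be superharmonic, and let $u=(h_v+\eta-\theta\one)_+$. Then $\|h_v-u\|_{N_\mu}^2\le\mu\theta$.
\end{lemma}

\begin{proof}
The vector $f=\min\{h_v+\eta,\theta\one\}$ is superharmonic. The difference $g=h_v-u$ satisfies $g=f-\eta=\min\{h_v,\theta\one-\eta\}$, so $0\le g\le h_v$. Using $N_\mu\eta\ge0$ and then $N_\mu f\ge0$, we obtain
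\[
g^\ts N_\mu g=g^\ts N_\mu f-g^\ts N_\mu\eta\le g^\ts N_\mu f\le h_v^\ts N_\mu f=\mu f(v)\le\mu\theta .\qedhere
\]
\end{proof}

\subsection{Truncating many vectors at once}

Computing each $h_v$ separately would take $p$ solves, so we estimate them in groups. Put $K=\lceil\log_2(72Jp)\rceil$ and $\theta_k=2^{-k}$. Both $J$ and $K$ are $O(\ell)$. Let $b=\Theta(\ell)$ be a sufficiently large integer.

Give every vertex an independent uniform string in $\{0,1\}^K$. For $1\le k\le K$, each of the $2^k$ prefixes of length $k$ defines a \emph{group of level $k$}, namely the possibly empty set of vertices with that prefix. Independently, draw $b$ uniformly random maps $\pi_1,\dots,\pi_b:[p]\to[8b]$. For a scale $\mu$ and a group $\Gamma$ of level $k$, define the $8b^2$ vectors
\begin{equation}\label{eq:buckets}
y_{a,z}=\sum_{v\in\Gamma:\ \pi_a(v)=z}h_v,\qquad a\in[b],\quad z\in[8b].
\end{equation}
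Each of them is $\mu N_\mu^{-1}$ applied to a $0/1$ vector, so it takes one solve. For $v\in\Gamma$,
\begin{equation}\label{eq:cm}
\min_ay_{a,\pi_a(v)}=h_v+\eta_{v,k},\qquad
\eta_{v,k}=\min_a\sum_{v'\in\Gamma\setminus\{v\}:\ \pi_a(v')=\pi_a(v)}h_{v'} .
\end{equation}
The error $\eta_{v,k}$ is a minimum of superharmonic vectors and is therefore superharmonic.

\begin{lemma}\label{lem:hash}
With probability at least $1-\delta/4$, the following hold for every scale, every level $k$ and every group $\Gamma$ of that level.
\begin{enumerate}
\item[(a)] For each vertex $i$, at most $2b$ vertices $v\in\Gamma$ have $h_v(i)>\theta_k/2$.
\item[(b)] For each $v\in\Gamma$, we have $\eta_{v,k}\le(\theta_k/4)\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a scale, a prefix of length $k$ and a vertex $i$. Put $x_v=\min\{h_v(i)/\theta_k,1\}$. Vertices belong to $\Gamma$ independently with probability $\theta_k$. Thus $\sum_{v\in\Gamma}x_v$ is a sum of independent $[0,1]$ variables, with mean at most $1$ by~\eqref{eq:mass}. For $b\ge6$ the Chernoff bound shows that
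\begin{equation}\label{eq:load}
\sum_{v\in\Gamma}x_v\le b
\end{equation}
fails with probability at most $2^{-b}$. This inequality implies (a).

Now fix strings for which~\eqref{eq:load} always holds, and fix $v\in\Gamma$. For each $a$, the sum of $x_{v'}$ over the vertices $v'\in\Gamma\setminus\{v\}$ with $\pi_a(v')=\pi_a(v)$ has mean at most $1/8$. By Markov's inequality it is below $1/4$ with probability at least $1/2$. In that case none of its terms equals $1$, so the corresponding sum of $h_{v'}(i)$ is below $\theta_k/4$. The maps are independent, so $\eta_{v,k}(i)>\theta_k/4$ has probability at most $2^{-b}$.

There are at most $Jp\,2^{K+1}+JKp^2=2^{O(\ell)}$ events in all, and a union bound finishes the proof.
\end{proof}

The solves in~\eqref{eq:buckets} are done approximately. By Propositions~\ref{prop:refine} and~\ref{prop:sdd}, with probability at least $1-\delta/4$ we have for every scale a $\zeta$-inverse $Z_\mu$ of $N_\mu$, where $\zeta=\theta_K/(4p\Lambda)$. Building or applying it takes time $|P|\,\ell^{O(1)}$. \emph{For the rest of the section we fix these operators, together with strings and maps for which Lemma~\ref{lem:hash} holds.}

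Let $\widetilde y_{a,z}$ be~\eqref{eq:buckets} computed with $Z_\mu$ in place of $N_\mu^{-1}$. For $v\in\Gamma$, put
\begin{equation}\label{eq:utilde}
\widetilde u_{v,k}=\big(\min_a\widetilde y_{a,\pi_a(v)}-\theta_k\one\big)_+ .
\end{equation}
Consider the subgraph induced by the support of $\widetilde u_{v,k}$. Let $u_{v,k}$ agree with $\widetilde u_{v,k}$ on the connected component of $v$ and vanish elsewhere. If $v$ is not in the support, then $u_{v,k}=0$. Finally put $u_{v,0}=0$. These vectors are defined for all $\mu$, $v$ and $k$, but the algorithm will compute them for only a few groups.

\begin{lemma}\label{lem:approx}
For all $\mu$, $v$ and $0\le k\le K$, the vector $u_{v,k}$ is supported on $\{i:h_v(i)>\theta_k/2\}$, and
\[
\|h_v-u_{v,k}\|_N\le\|h_v-u_{v,k}\|_{N_\mu}\le2\sqrt{\mu\theta_k}.
\]
\end{lemma}

\begin{proof}
The first inequality holds because $N\preceq N_\mu$. For $k=0$ we have $\|h_v\|_{N_\mu}^2=\mu h_v(v)\le\mu$.

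Let $k\ge1$ and $u=(h_v+\eta_{v,k}-\theta_k\one)_+$. Since $\|Z_\mu-N_\mu^{-1}\|_2\le\zeta/\mu$, we have $\|\widetilde y_{a,z}-y_{a,z}\|_\infty\le\zeta\sqrt p$. Minima and positive parts do not increase such errors. By~\eqref{eq:cm}, therefore,
\[
\|\widetilde u_{v,k}-u\|_\infty\le\zeta\sqrt p\le\theta_k/4 .
\]
The same estimate and Lemma~\ref{lem:hash}(b) show that $\widetilde u_{v,k}(i)>0$ forces $h_v(i)+\theta_k/4+\theta_k/4>\theta_k$. This proves the claim about the support.

As $N_\mu\preceq3\Lambda I$, we also have $\|\widetilde u_{v,k}-u\|_{N_\mu}\le\sqrt{3\Lambda}\,\zeta p\le\theta_K\le\sqrt{\mu\theta_k}$. Lemma~\ref{lem:trunc} and the triangle inequality give $\|h_v-\widetilde u_{v,k}\|_{N_\mu}\le2\sqrt{\mu\theta_k}$.

It remains to remove $u'=\widetilde u_{v,k}-u_{v,k}$. We have $h_v^\ts N_\mu u'=\mu u'(v)=0$. Also $u_{v,k}^\ts N_\mu u'=0$, because the two supports are disjoint and no edge joins them. Hence
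\[
\|h_v-\widetilde u_{v,k}\|_{N_\mu}^2=\|h_v-u_{v,k}\|_{N_\mu}^2+\|u'\|_{N_\mu}^2,
\]
and the bound passes to $u_{v,k}$.
\end{proof}

\subsection{Sampling the layers}

For a scale $\mu$ and a group $\Gamma$ of level $k\in[K]$, the \emph{block} $\Phi$ is the matrix with columns
\[
\phi_{v,k}=\frac{u_{v,k}-u_{v,k-1}}{\sqrt{\mu\theta_k}},\qquad v\in\Gamma .
\]

\begin{lemma}\label{lem:block}
Every block has at most $2b$ nonzeros per row, satisfies $\Phi\Phi^\ts\preceq100b\,N^{-1}$, and can be computed in time $|P|\,\ell^{O(1)}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:approx}, both $u_{v,k}$ and $u_{v,k-1}$ are supported on $\{i:h_v(i)>\theta_k/2\}$. Lemma~\ref{lem:hash}(a) then gives the row sparsity. Lemma~\ref{lem:approx} also gives $\|\phi_{v,k}\|_N\le2+2\sqrt2\le5$.

Since $N$ is SDDM, it is a sum $\sum_eg_eg_e^\ts$ in which each $g_e$ has at most two nonzeros. There is one term for each edge and one for each entry of $N\one$. For a given $e$, at most $4b$ of the numbers $g_e^\ts\phi_{v,k}$ with $v\in\Gamma$ are nonzero. By Cauchy--Schwarz, every $x\in\R^\Gamma$ satisfies
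\[
\|\Phi x\|_N^2=\sum_e\Big(\sum_{v\in\Gamma}x_v\,g_e^\ts\phi_{v,k}\Big)^2\le4b\sum_{v\in\Gamma}x_v^2\|\phi_{v,k}\|_N^2\le100b\,\|x\|_2^2 .
\]
Thus $\|N^{1/2}\Phi\|_2^2\le100b$, which is the second claim.

To compute the block, form the vectors $\widetilde y_{a,z}$ for $\Gamma$ and, if $k>1$, for the group of level $k-1$ containing $\Gamma$. This takes at most $16b^2$ applications of $Z_\mu$. Any entry of $\widetilde u_{v,k}$ or $\widetilde u_{v,k-1}$ can then be read off from~\eqref{eq:utilde} in time $O(b)$. For each $v\in\Gamma$, breadth-first searches from $v$ find $u_{v,k}$ and $u_{v,k-1}$. They scan the neighbors of a vertex $i$ only if $h_v(i)>\theta_k/2$. Each adjacency list is therefore scanned $O(b)$ times in total, and all the searches together take time $O(b^2\nnz(N))$.
\end{proof}

A \emph{random block} is obtained by choosing a uniform scale, a uniform level $k\in[K]$, and a uniform prefix of length $k$.

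\begin{lemma}\label{lem:mean}
A random block satisfies $\mathbb E[\Phi\Phi^\ts]\succeq(18JK^2)^{-1}N^{-1}$.
\end{lemma}

\begin{proof}
Fix $x\in\R^p$. Given the level $k$, each vertex lies in the chosen group with probability $\theta_k$. Therefore
\[
\mathbb E\|\Phi^\ts x\|_2^2=\frac1{JK}\sum_\mu\frac1\mu\sum_v\sum_{k=1}^K\big(x^\ts(u_{v,k}-u_{v,k-1})\big)^2
\ge\frac1{JK^2}\sum_\mu\frac1\mu\sum_v(x^\ts u_{v,K})^2,
\]
where we applied Cauchy--Schwarz to a telescoping sum. By Lemma~\ref{lem:approx},
\[
(x^\ts u_{v,K})^2\ge\tfrac12(x^\ts h_v)^2-\big(x^\ts(h_v-u_{v,K})\big)^2\ge\tfrac12(x^\ts h_v)^2-4\mu\theta_K\,x^\ts N^{-1}x .
\]
Summing, and using~\eqref{eq:scales} and $2^K\ge72Jp$, we get
\[
\sum_\mu\frac1\mu\sum_v(x^\ts u_{v,K})^2\ge\Big(\frac19-4Jp\,\theta_K\Big)x^\ts N^{-1}x\ge\frac1{18}\,x^\ts N^{-1}x .\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:factor}.}
Put $\beta=1/(1800\,bJK^2)$ and $R=\lceil8\beta^{-1}\ln(4p/\delta)\rceil=O(\ell^5)$. Draw independent random blocks $\Phi_1,\dots,\Phi_R$ and set
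\[
W_N=\frac1{\sqrt{100bR}}\,[\,\Phi_1\ \cdots\ \Phi_R\,].
\]
By Lemmas~\ref{lem:block} and~\ref{lem:mean}, the independent matrices $X_i=N^{1/2}\Phi_i\Phi_i^\ts N^{1/2}/(100b)$ satisfy $0\preceq X_i\preceq I$ and $\mathbb EX_i\succeq\beta I$. Proposition~\ref{prop:chernoff} shows that, with probability at least $1-\delta/4$,
\[
\frac\beta2N^{-1}\preceq W_NW_N^\ts\preceq N^{-1}.
\]
Then $W=DW_N$ satisfies the required inequalities with $\alpha=2/\beta=O(\ell^4)$. It has at most $pR$ columns and at most $4bR=O(\ell^6)$ nonzeros per row, and Lemma~\ref{lem:block} bounds the time. The four failure events have total probability at most $\delta$. A run that exceeds the time or sparsity bound is stopped and returns zero. \qed

\section{Proofs of Theorems~\ref{thm:ridge}, \ref{thm:pen} and~\ref{thm:solver}}\label{sec:proofs}

We need a solver for ridge systems of rank $s$. It follows the two-level method of~\cite{DMY}, with a correction that removes the logarithmic dependence on the norm of the matrix. The proof is in Appendix~\ref{app:ridge}.

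\begin{lemma}\label{lem:ridge}
Let $F\in\R^{s\times q'}$ be given as a sparse matrix plus an outer product. In time $\Ot(|F|+s^\omega)$ one can build an operator of cost $\Ot(|F|+s^2)$ that is a $\frac12$-inverse of $I+F^\ts F$ with probability at least $1-\delta$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:solver}.}
Take $W$ from Theorem~\ref{thm:factor}, with failure probability $\delta/2$, and put $F=CW$. Each nonzero of $C_0$ meets one row of $W$, and the outer product remains an outer product. So $F$ is formed in time $\Ot(|C|)$, and $|F|=\Ot(|C|)$. Two applications of the Woodbury identity give
\begin{align*}
W(I+F^\ts F)^{-1}W^\ts&=WW^\ts-WW^\ts C^\ts(I+CWW^\ts C^\ts)^{-1}CWW^\ts\\
&=\big((WW^\ts)^{-1}+C^\ts C\big)^{-1}.
\end{align*}
Let $Z_F$ be the operator of Lemma~\ref{lem:ridge}, also with failure probability $\delta/2$. Since $P\preceq(WW^\ts)^{-1}\preceq\alpha P$,
\[
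\frac1{2\alpha}(P+C^\ts C)^{-1}\preceq WZ_FW^\ts\preceq(P+C^\ts C)^{-1}.
\]
Proposition~\ref{prop:refine} turns this into an $\ve$-inverse with $\lceil2\alpha\ln(1/\ve)\rceil$ steps. Each step costs $\Ot(|P|+|C|+s^2)$. \qed

\paragraph{Proof of Theorems~\ref{thm:ridge} and~\ref{thm:pen}.}
We first build the operator $Z$ of Algorithm~\ref{alg}. For the penalized system~\eqref{eq:sys2}, apply Theorem~\ref{thm:solver} with accuracy $\ve/4$ to $P$ and $C=S^\ts\Ah-(S^\ts\one)\mb^\ts$. Here $|C|=O(\gamma\nu+s)$.

For the ordinary system~\eqref{eq:sys1}, consider the uncentered matrix
\[
H=\big(\lambda I_n+\Ah_\cR\Ah_\cR^\ts\big)+C^\ts C,\qquad C=S^\ts\Ah_\cF^\ts .
\]
The first summand is pairwise because the features in $\cR$ are rare, and again $|C|=O(\gamma\nu+s)$. Theorem~\ref{thm:solver} gives an $(\ve/4)$-inverse $Z_H$ of $H$.

To center it, let $e=\one/\sqrt n$ and $\Pi=I-ee^\ts$. Then $A=\Pi\Ah$ and $\Mt=\Pi H\Pi+\lambda ee^\ts$. For $X\succ0$ define
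\[
X^\circ=X-\frac{Xee^\ts X}{e^\ts Xe},\qquad\text{so that}\qquad x^\ts X^\circ x=\min_{a\in\R}\|x-ae\|_X^2 .
\]
The second formula shows that $X\mapsto X^\circ$ preserves $\preceq$ and commutes with positive scaling. We have $e^\ts(H^{-1})^\circ=0$ and $\Pi H(H^{-1})^\circ=\Pi$, which give $\Mt^{-1}=(H^{-1})^\circ+ee^\ts/\lambda$. Hence $Z=Z_H^\circ+ee^\ts/\lambda$ is an $(\ve/4)$-inverse of $\Mt$.

In both cases $Z$ is built in time $\Ot(\gamma\nu+s^\omega)$ and has cost $\Ot(\gamma\nu+s^2)$. A product of a vector with $M$ or $A^\ts$ takes time $O(\nu)$. The algorithm uses $O(tc)$ such products and applications of $Z$, which proves~\eqref{eq:time}.

We turn to the error. For~\eqref{eq:sys1} we have $M^{-1/2}A=U\Sigma_\lambda V^\ts$. So each of~\eqref{eq:cond1} and~\eqref{eq:cond2} states that $(1-\ve/2)M\preceq\Mt\preceq(1+\ve/2)M$ for its system. Consequently
\[
(1-\ve)I\preceq\frac{1-\ve/4}{1+\ve/2}\,I\preceq M^{1/2}ZM^{1/2}\preceq\frac1{1-\ve/2}\,I\preceq(1+\ve)I,
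\]
and $E=I-M^{1/2}ZM^{1/2}$ has norm at most $\ve$. The updates give $L^{(t+1)}=(I-MZ)^tL^{(1)}$ and $L^{(t+1)}=L^{(1)}-M\widehat X$. Therefore
\[
M^{-1}L^{(1)}-\widehat X=M^{-1/2}E^tM^{-1/2}L^{(1)} .
\]
In the ordinary case this yields $G-\Gh=V\Sigma_\lambda U^\ts E^tM^{-1/2}\Omega$, where $\|M^{-1/2}\Omega\|_2\le1/\sqrt\lambda$. In the penalized case it yields $G-\Gh=M^{-1/2}E^tM^{-1/2}A^\ts\Omega$, where $\|M^{-1/2}A^\ts\Omega\|_2\le1$. Multiplying by $(\wb-\mb)^\ts$ on the left proves both theorems. \qed

\section{Conclusion and Open Problems}

The guarantee of~\cite{CYD} can be had in input-sparsity time with a sketch that ignores rare features, and it extends to arbitrary pairwise penalties. Our results are theoretical. We have not optimized the logarithmic factors, analyzed rounding errors or run experiments.

Three questions remain open. Can $\alpha$ in Theorem~\ref{thm:factor} be brought down to $1+\ve$ with $\mathrm{poly}(\ell/\ve)$ nonzeros per row? Is there a similar factor for higher-order roughness penalties, such as a squared Laplacian on a general graph? Does the dual matrix $(\lambda I+BB^\ts)^{-1}$ have a row-sparse factor that can be found quickly? A positive answer to the last question would allow two one-hot encoded categorical predictors, with any number of levels, to be left out of the sketch.

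\appendix

\section{Preliminary results}

\begin{proposition}[Richardson iteration]\label{prop:refine}
If $\alpha^{-1}M^{-1}\preceq Z\preceq M^{-1}$ and $j\ge\alpha\ln(1/\zeta)$, then $Z_j=\sum_{i=0}^{j-1}(I-ZM)^iZ$ is a $\zeta$-inverse of $M$. Applying it takes at most $j$ applications each of $Z$ and $M$.
\end{proposition}

\begin{proof}
The matrix $E=I-M^{1/2}ZM^{1/2}$ satisfies $0\preceq E\preceq(1-1/\alpha)I$, and $M^{1/2}Z_jM^{1/2}=I-E^j$.
\end{proof}

The next three results are quoted from the literature.

\begin{proposition}[\cite{ST,KS}]\label{prop:sdd}
Let $N$ be SDDM, with $z$ nonzeros and condition number at most $\Lambda$. In time $z\log^{O(1)}(2z\Lambda/\delta)$ one can build an operator, with cost of the same order, that is a $\frac12$-inverse of $N$ with probability at least $1-\delta$.
\end{proposition}

\begin{proposition}[\cite{CNW}, with the embeddings of \cite{NN}]\label{prop:embed}
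Let $r\ge1$ and $\ve,\delta\in(0,1)$. For any number of rows there is a random matrix $S$ with $\Ot(r/\ve^2)$ columns, whose rows have unit norm and $\Ot(1/\ve)$ nonzeros, with the following property. For each fixed $X$ with $\|X\|_2\le1$ and $\|X\|_F^2\le r$, the inequality $\|X^\ts(SS^\ts-I)X\|_2\le\ve/2$ holds with probability at least $1-\delta$. The matrix $S$ is generated in time $\Ot(\nnz(S))$.
\end{proposition}

\begin{proposition}[Matrix Chernoff bound~\cite{Tropp}]\label{prop:chernoff}
Let $X_1,\dots,X_R$ be independent symmetric $p\times p$ matrices with $0\preceq X_i\preceq I$ and $\mathbb EX_i\succeq\beta I$. Then $\sum_iX_i\succeq(R\beta/2)I$ with probability at least $1-p\exp(-R\beta/8)$.
\end{proposition}

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

We first remove positive off-diagonal entries with Gremban's double cover~\cite{Gre}. Write $P/\lambda=\Delta+O_+-O_-$, where $\Delta$ is the diagonal and $O_\pm\ge0$ are the positive and negative parts of the remainder. Put
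\[
Q=\begin{pmatrix}\Delta-O_-&-O_+\\-O_+&\Delta-O_-\end{pmatrix},\qquad D_0=\frac1{\sqrt2}\,[\,I,\ -I\,].
\]
The matrix $Q$ acts as $P/\lambda$ on vectors $(x,-x)$ and as $\bar P=\Delta-O_+-O_-$ on vectors $(x,x)$. Since $|P_{ij}|\le\sum_e|B_{ei}||B_{ej}|$ for $i\ne j$,
\[
x^\ts\bar Px\ge\|x\|_2^2+\frac1\lambda\sum_e\big(|B_{ei_e}x_{i_e}|-|B_{ej_e}x_{j_e}|\big)^2\ge\|x\|_2^2 .
\]
Here the sum runs over the rows $e$ of $B$ that have two nonzeros, in positions $i_e$ and $j_e$. Both $P/\lambda$ and $\bar P$ have trace $\kappa\ge q$. Hence $I\preceq Q\preceq\kappa I$, and $P^{-1}=\lambda^{-1}D_0Q^{-1}D_0^\ts$.

Next we scale $Q$ to be diagonally dominant. Fast algorithms for this go back to~\cite{DaS}, and we use the method of~\cite{AJSS}. Let $a$ run through $2^{\lceil\log_2\kappa\rceil},\dots,4,2,1,0$, and put $Q_a=Q+aI$. Each stage starts with a $\frac34$-inverse of $Q_a$. In the first stage $I/(2a)$ is one.

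Using Proposition~\ref{prop:refine}, improve it to a $\frac1{4\kappa}$-inverse $Z$ and compute $x=Z\one$. The condition number of $Q_a$ is at most $\kappa$, so
\[
\|Q_ax-\one\|_2\le\frac{\sqrt\kappa\,\sqrt{2q}}{4\kappa}\le\frac12,\qquad\text{and thus}\qquad Q_ax\ge\tfrac12\one .
\]
The matrix $Q_a^{-1}$ is entrywise nonnegative, with diagonal entries at least $1/(3\kappa)$. It follows that $x\ge\one/(6\kappa)$. Also $\|x\|_2\le\sqrt{2q}$, because $0\preceq Z\preceq I$.

Let $X=\diag(x)$. Then $XQ_aX$ is SDDM, with condition number polynomial in $\kappa$. Proposition~\ref{prop:sdd} gives a $\frac12$-inverse $Z'$ of it, and $XZ'X$ is a $\frac12$-inverse of $Q_a$. The next shift $a'$ satisfies $Q_{a'}\preceq Q_a\preceq2Q_{a'}$, so $XZ'X$ is a $\frac34$-inverse of $Q_{a'}$, as the next stage requires.

There are $O(\ell)$ stages. Each takes time $|P|\,\ell^{O(1)}$, with the failure probability $\delta/4$ divided evenly among them. With $X$ from the stage $a=0$, the matrices $N=36\kappa^2XQX$ and $D=6\kappa\lambda^{-1/2}D_0X$ have the stated properties. \qed

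\section{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}

Apply Proposition~\ref{prop:embed} to an orthonormal basis of the row space of $F$. This gives a matrix $T$ with $\Ot(s)$ columns, $\Ot(1)$ nonzeros per row and $\|T\|_2\le\sqrt{q'}$, such that with probability at least $1-\delta$,
\[
\tfrac12FF^\ts\preceq FTT^\ts F^\ts\preceq\tfrac32FF^\ts .
\]
Form $FT$ and $Y_0=(I+FTT^\ts F^\ts)^{-1}$ explicitly, in time $\Ot(|F|+s^\omega)$. Then $Y_0/2$ is a $\frac23$-inverse of $I+FF^\ts$. Proposition~\ref{prop:refine} yields a $\zeta$-inverse $Y$ of the same matrix, with $\zeta=1/(36q')$ and cost $\Ot(|F|+s^2)$. Define
\[
\Xi=TT^\ts F^\ts Y_0,\qquad\Psi=[\,I-\Xi F,\ \ \Xi\,],\qquad F_1=\begin{pmatrix}I\\F\end{pmatrix},\qquad F_2=\begin{pmatrix}-F^\ts\\I\end{pmatrix}.
\]
All four matrices and their transposes can be applied in time $\Ot(|F|+s^2)$. We show that
\[
Z_F=\tfrac12\,\Psi\,(I-F_2YF_2^\ts)\,\Psi^\ts
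\]
is the required operator.

Put $H=I+F^\ts F=F_1^\ts F_1$, and note that $F_2^\ts F_2=I+FF^\ts$. The ranges of $F_1$ and $F_2$ are orthogonal complements, so
\[
F_1H^{-1}F_1^\ts+F_2(F_2^\ts F_2)^{-1}F_2^\ts=I .
\]
Since $\Psi F_1=I$, it follows that
\[
2Z_F-H^{-1}=\Psi F_2\big((F_2^\ts F_2)^{-1}-Y\big)F_2^\ts\Psi^\ts,\qquad\text{hence}\qquad0\preceq2Z_F-H^{-1}\preceq\zeta\,\Psi\Psi^\ts .
\]
It remains to bound $\Psi$. From $F\Xi=I-Y_0$ we get
\[
F_1\Psi=\begin{pmatrix}I-\Xi F&\Xi\\Y_0F&I-Y_0\end{pmatrix}.
\]
We have $0\preceq Y_0\preceq I$ and $\|T^\ts F^\ts Y_0^{1/2}\|_2\le1$. The embedding property gives $\|Y_0^{1/2}F\|_2\le\sqrt2$. Adding the norms of the four blocks,
\[
\|H^{1/2}\Psi\|_2=\|F_1\Psi\|_2\le\big(1+\sqrt{2q'}\big)+\sqrt{q'}+\sqrt2+1\le6\sqrt{q'} .
\]
Thus $\zeta\,\Psi\Psi^\ts\preceq H^{-1}$, and $\frac12H^{-1}\preceq Z_F\preceq H^{-1}$. \qed

\end{document}
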